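# Parameter Estimation with Spectral Lines: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarker, Fisher, Gaudio and Annaswamy bounded the least-squares error of a linear system driven by a deterministic input, sub-Gaussian noise and unmodeled dynamics. Their proof uses a self-normalized martingale inequality, two covering arguments and a concentration bound on the size of the Gram matrix. We prove their theorem without these tools. A telescoping sum of Cayley–Hamilton filters splits the regressor into pieces that each depend on one window of past noise. After conditioning, each piece reduces to a few regressions with fixed design, for which the moments of a scalar sub-Gaussian variable suffice. The constants are explicit and do not involve the size of the input, the initial state or the unmodeled dynamics. For a fixed stable system, the logarithms of the horizon also disappear.

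## 1. Introduction

A physical plant is often identified by applying a few sinusoids and fitting a linear model to the response. The frequencies can be placed where the neglected dynamics are weak. Sarker et al. [1] gave this practice a finite-time guarantee. Their main result, Theorem 2 of [1], bounds the estimation error through the spectral lines of the regressor and their overlap with the spectrum of the unmodeled dynamics.

The difficulty is that the regressor depends on the noise. If it did not, its column space would be a fixed low-dimensional subspace, and the projection of the noise onto it would be small by a direct calculation. Martingale methods handle the dependence by treating the regressor as an arbitrary predictable process. We use the fact that it is the output of a linear system, which lets us return to the direct calculation.

## 2. Problem Formulation

As in [1], the state $x_k\in\mathbb R^n$ and the input $u_k\in\mathbb R^m$ satisfy

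$$x_{k+1}=A_*x_k+B_*u_k+w_k+\eta_k,\qquad w_k=f(x_0,w_{k-1},\dots,w_0,u_k,\dots,u_0).\tag{1}$$

The initial state and the inputs are deterministic, and hence so are the unmodeled terms $w_k$. The noise vectors $\eta_k$ are independent and $\mathsf{subG}(\sigma^2)$. Put $d=n+m$ and $\phi_k=[x_k^\top\ u_k^\top]^\top$. The estimator is

$$(\hat A,\hat B)=\operatorname*{argmin}_{A,B}\sum_{k=0}^{T-1}\|x_{k+1}-Ax_k-Bu_k\|^2.\tag{2}$$

**Related Work.** The proof in [1] follows Sarkar and Rakhlin [3]. It starts from the self-normalized inequality of Abbasi-Yadkori et al. [2] and extends it to vector noise with a net. The resulting log-determinant is controlled by concentration of a quadratic form. A second net, a frequency-domain transfer lemma and a union bound over all frequencies complete the argument.

Later work on spectral lines [5] also uses self-normalized bounds. Ziemann [6] derives such bounds by a PAC-Bayesian argument, and Simpson et al. [7] treat vector noise without a net. Both keep the supermartingale, the regularizer and the log-determinant. For general predictable regressors some such dependence on scale is unavoidable, since Chen et al. [8] show that no nontrivial scale-invariant bound exists in dimension two or more.

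Two papers that take other routes are closer in aim. Ziemann [9] gives a short information-theoretic bound in expectation for Gaussian autoregressions without inputs. Yang and Shin [10] truncate the state at its mixing time and use interlaced blocks, assuming that the noise excites every mode. Neither covers (1), where the noise may be degenerate and the excitation comes from a deterministic input.

Our ingredients are classical. Cayley–Hamilton filters are used to cancel long memory in [11, 12]. Splitting a finitely dependent sequence into interlaced classes appears in Hoeffding [13], and telescoping over dyadic ranges of lags is familiar in time series analysis [14]. The passage from spectral lines to excitation is that of Boyd and Sastry [4], as adapted in [1]. To our knowledge, the new step is to perform the telescoping with scalar filters. This bounds every piece by the regressor itself, in every direction and on every sample path.

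### 2.1. Summary of Results

- We bound the projection of the noise onto the regressors with no regularization and no bound on the Gram matrix (Section 4, Proposition 1).
- We deduce Theorem 2 of [1] with explicit constants (Section 5, Theorem 1).
- Two qualifications are left implicit in the statement in [1]: a lower bound on $T$, and a constant that depends on the system. We state both and show that the result is false without either (Section 5.1, Examples 2 and 3).

We work under the following assumption.

**Assumption 1.** The spectral radius $\rho$ of $A_*$ is at most $1$.

This includes the Schur-stable matrices of [1]. The Lipschitz condition imposed there on $f$ is not needed.

Section 3 collects definitions and moment bounds. Section 4 presents the reduction to fixed design, and Section 5 states the estimation bound. Appendices A–D contain its complete proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The orthogonal projection onto the column space of $X$ is $P_X$. With $j=\sqrt{-1}$ and $\Omega_T=\{0,1/T,\dots,(T-1)/T\}$, let $\mathbf w(\omega)=\sum_{k<T}w_ke^{-j2\pi\omega k}$.

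The matrices $\Phi$, $W$ and $E$ have rows $\phi_k^\top$, $w_k^\top$ and $\eta_k^\top$ for $0\le k<T$. The delay $S$ on $\mathbb R^T$ is given by $(Sy)_0=0$ and $(Sy)_k=y_{k-1}$. Thus $\|S\|\le1$, and $S^l=0$ for $l\ge T$. Solving (1) gives

$$\Phi=M+[\,Z\ \ 0\,],\qquad M=\mathbb E\Phi,\qquad Z=\sum_{l\ge0}S^{l+1}E\,(A_*^l)^\top.\tag{3}$$

## 3. Preliminaries

### 3.1. Moment Bounds

A real variable $X$ is $\mathsf{subG}(\tau^2)$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. A real or complex vector $X$ is $\mathsf{subG}(\tau^2)$ if $\Re(v^\top X)$ and $\Im(v^\top X)$ are $\mathsf{subG}(\tau^2)$ for every real unit vector $v$.

For $q\ge2$ and a random matrix $X$, let $|X|_q=(\mathbb E\|X\|_F^q)^{1/q}$. This is a norm. The triangle inequality in $L^{q/2}$ and Markov's inequality give, respectively,

$$\|X\|_F^2\le\sum_i\|X_i\|_F^2\quad\Longrightarrow\quad|X|_q^2\le\sum_i|X_i|_q^2,\tag{4}$$

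$$|X|_q\le c\quad\Longrightarrow\quad\mathbb P(\|X\|_F>ec)\le e^{-q}.\tag{5}$$

**Lemma 1 (Fixed Design).** *Let $q\ge2$.*

*(a) A real $\mathsf{subG}(\tau^2)$ variable $X$ satisfies $|X|_q\le\tau\sqrt q$.*

*(b) Let $E'$ consist of a fixed set of rows of $E$. If a real matrix $G$ is independent of $E'$ and $\|G\|_F\le c$, then $|GE'|_q\le c\,\sigma\sqrt{nq}$.*

### 3.2. Spectral Lines

**Definition 1 ([1]).** The regressor has a *sub-Gaussian spectral line* from $0$ to $T-1$ at frequency $\omega$, with amplitude $\bar\phi(\omega)$ and radius $R$, if

$$\frac1T\sum_{k<T}\phi_ke^{-j2\pi\omega k}-\bar\phi(\omega)\sim\mathsf{subG}(R^2/T).$$

Lines at $\omega_1,\dots,\omega_d$ define the *expected information matrix* $\bar\Phi=[\bar\phi(\omega_1)\ \cdots\ \bar\phi(\omega_d)]$.

Sub-Gaussian variables have mean zero, so the amplitude is necessarily

$$\bar\phi(\omega)=\frac1T\sum_{k<T}(\mathbb E\phi_k)\,e^{-j2\pi\omega k}.\tag{6}$$

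We use this notation at every frequency. Any transient due to $x_0$ is included in it.

## 4. A Reduction to Fixed Design

We begin with regressors that depend on only one range of lags of the noise.

**Definition 2 (Lag Window).** Let $b$ and $K$ be positive integers. A random $T\times d$ matrix has *lag window* $[b,Kb]$ if, for every $k$, its $k$th row is a function of those $\eta_i$ with $b\le k-i\le Kb$.

**Lemma 2.** *If $\Psi$ has lag window $[b,Kb]$, then $|P_\Psi E|_q\le\sigma\sqrt{(K+1)ndq}$ for every $q\ge2$.*

The proof is in Appendix B. The bound does not depend on $b$, which suggests cutting the regressor into dyadic windows.

To see how, take $n=1$ and $A_*=a$, and let $z_k$ be the noise-driven part of the state. The sequence $z_k-a^Nz_{k-N}$ involves only the last $N$ noise terms. The difference of these sequences for $N$ and $N/2$ is

$$a^{N/2}z_{k-N/2}-a^Nz_{k-N}.$$

It involves only lags between $N/2$ and $N$, and its norm is at most $2\|z\|$. In dimension $n$, the filter $1-a^NS^N$ is replaced by the polynomial $\det(I-t^NA_*^N)$ evaluated at $t=S$.

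**Proposition 1 (Projection of the Noise).** *Consider (1) under Assumption 1. For all $T\ge1$ and $q\ge2$,*

$$|P_\Phi E|_q\le4\kappa\,n\sigma\sqrt{dq},\qquad\text{where}\quad\kappa=2^n\Big(1+\sum_{0\le i<\log_2T}\rho^{2^i}\Big).$$

The proof is in Appendix C. We always have $\kappa\le2^n(2+\log_2T)$, and for a stable system also $\kappa\le2^n/(1-\rho)$. When $\Phi$ has full column rank, $\|P_\Phi E\|_F=\|(\Phi^\top\Phi)^{-1/2}\Phi^\top E\|_F$. Proposition 1 therefore replaces the martingale inequality, the net that accompanies it, and the upper bound on the Gram matrix.

**Remark 1.** The factor $2^n$ comes from choosing the simplest filter. With a different filter, the same proof gives Proposition 1, and hence Theorem 1 below, with $\kappa=e\sqrt{\lceil n\log(2n)\rceil}\,(2+\log_2T)$. See Appendix E.

## 5. The Estimation Bound with Unmodeled Dynamics

Let $g=\sum_{l<T}\|A_*^l\|$. For a stable system, $g$ is bounded uniformly in $T$.

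**Theorem 1.** *Consider (1) under Assumption 1. Suppose the regressor has $d$ spectral lines with linearly independent amplitudes and radii at most $R$, and put $s=\|\bar\Phi^{-1}\|^{-1}$. Let $0<\delta<1$ and $q=\max\{2,\log(3/\delta)\}$, and suppose that*

$$T\ge60\,d^2R^2q/s^2.\tag{7}$$

*Then, with probability at least $1-\delta$, the minimizer in (2) is unique and*

$$
\begin{aligned}
\big\|[\hat A-A_*\ \ \hat B-B_*]\big\|_F\le{}&22\,\kappa nd\,\sigma\sqrt{\frac{q}{Ts^2}}\\
&+\frac{4d}{Ts^2}\sum_{\omega\in\Omega_T}\Big(\|\bar\phi(\omega)\mathbf w(\omega)^\top\|+\frac{3\sigma g\sqrt{nq}}{\sqrt T}\,\|\mathbf w(\omega)\|\Big).
\end{aligned}\tag{8}
$$

The proof is in Appendix D. For Schur-stable $A_*$, it follows that $\max\{\|\hat A-A_*\|,\|\hat B-B_*\|\}$ is at most

$$\tilde O\left(\sqrt{\frac1{Ts^2}}+\frac1{Ts^2}\sum_{\omega\in\Omega_T}\Big(\|\bar\phi(\omega)\mathbf w(\omega)^\top\|+\frac{\|\mathbf w(\omega)\|}{\sqrt T}\Big)\right),\tag{9}$$

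which is Theorem 2 of [1]. As there, $\tilde O$ hides dimensions, logarithms of $T$ and $1/\delta$, and constants of the system (see [1, Section 6]). Up to a factor $\log T$, the first two terms of (8) are uniform over all stable $A_*$.

**Example 1 (No Unmodeled Dynamics).** If $w_k=0$ and $A_*$ is stable, the error is at most $C\sigma\sqrt{q/(Ts^2)}$, where $C$ depends only on $n$, $m$ and $\rho$. There is no factor $\log T$, and the input enters only through $s$.

### 5.1. Necessity of the Implicit Conditions

The statement in [1] displays no condition on $T$, but its proof assumes $T\ge T_0$. That threshold comes from setting $t=s/2$ in a tail bound of the form $9^{2d}\exp(-ct^2T/(dR^2))$. This substitution gives (7), up to a factor depending on $d$. The printed $T_0$ has $s$ in place of $s^2$. The next example shows that a threshold is needed and that the printed exponent does not suffice.

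**Example 2 (Weak Excitation).** Let $n=m=1$, $A_*=0$, $B_*=1$ and $w_k=0$. For every even $T\ge8$, there are a noise law and a family of inputs with $\sigma=R=1$ and $Ts\ge\sqrt{\log(T-1)/2}$ for which the error is arbitrarily large with probability at least $1/4$.

The gain $g$ appears because the noise passes through the plant before it is correlated with $w_k$. The proof in [1] suppresses this gain when it assigns the variance proxy $\sigma^2/T$ to every frequency. Some factor of this kind must be present.

**Example 3 (A Slow Pole).** Let $n=m=1$, $A_*=1-1/T$, $B_*=1$ and $w_k=1$, with standard Gaussian noise and $T$ a large multiple of $4$. There is an input satisfying (7) for which the expression inside $\tilde O$ in (9) is $O(1/T)$, while the error is at least $c/\sqrt T$ with probability at least $1/2$. The hidden constant must therefore grow at least as $(1-\rho)^{-1/2}$, up to logarithms.

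Both examples are verified in Appendix F.

## 6. Conclusions

The estimation theorem of [1] follows from scalar moment bounds once the regressor is split into dyadic lag windows. The splitting is exact and its pieces are bounded relative to the regressor, so no upper bound on the size of the trajectory is needed. The argument relies on independent noise and a fixed horizon, as in [1]. It does not replace martingale methods for adaptively chosen inputs or for bounds that hold at all times simultaneously.

# Appendix

**Organization of the appendix.** Appendices A–D prove Theorem 1 and use no result from the references. Appendices E and F justify Remark 1 and the examples, and are not needed for the theorem.

## A. Proof of Lemma 1

(a) We may assume $\tau>0$. Let $y=\sqrt q\,|X|/\tau$, so that $\mathbb Ee^y\le2e^{q/2}$. Since $y^q\le(q/e)^qe^y$, we get $\mathbb Ey^q\le2e^{-q/2}q^q\le q^q$, which is the claim.

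(b) Condition on $G$. The rows of $E'$ are independent, so each of the $n$ entries in row $a$ of $GE'$ is $\mathsf{subG}(\sigma^2\|G_a\|^2)$, where $G_a$ is row $a$ of $G$. By (a) and (4), the conditional $q$th moment of $\|GE'\|_F$ is at most $(c\sigma\sqrt{nq})^q$. Now average over $G$. ∎

## B. Proof of Lemma 2

Sort the times $k$ into $K+1$ classes according to $\lfloor k/b\rfloor\bmod(K+1)$. If $b\le k-i\le Kb$, then $1\le\lfloor k/b\rfloor-\lfloor i/b\rfloor\le K$, so $k$ and $i$ lie in different classes. Let $\Psi_r$ and $E_r$ consist of the rows in class $r$. Then $\Psi_r$ is a function of the noise outside class $r$, and so is independent of $E_r$.

The orthogonal projection that acts as $P_{\Psi_r}$ on the coordinates of each class $r$ fixes every column of $\Psi$. Its range thus contains that of $P_\Psi$, and

$$\|P_\Psi E\|_F^2\le\sum_{r=0}^K\|P_{\Psi_r}E_r\|_F^2.$$

Since $\|P_{\Psi_r}\|_F\le\sqrt d$, Lemma 1(b) gives $|P_{\Psi_r}E_r|_q\le\sigma\sqrt{ndq}$. The claim follows from (4). ∎

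## C. Proof of Proposition 1

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_*$, and let $J=\lceil\log_2T\rceil$. For $0\le i\le J$, write $N=2^i$ and define the real polynomial

$$p_i(t)=\det(I-t^NA_*^N)=\prod_{a=1}^n(1-\lambda_a^Nt^N).$$

It has three properties.

(i) The polynomial $p_i-1$ is divisible by $t^N$. In particular, $p_J(S)=I$.

(ii) Expanding the product gives $\|p_i(S)-I\|\le(2^n-1)\rho^N$.

(iii) By the adjugate formula, the power series

$$p_i(t)\sum_{l\ge0}t^lA_*^l=\operatorname{adj}(I-t^NA_*^N)\sum_{l<N}t^lA_*^l$$

is a polynomial of degree less than $nN$.

Put $F_0=p_0$ and $F_i=p_i-p_{i-1}$ for $i\ge1$. By (i) and (ii),

$$\sum_{i=0}^JF_i(S)=I,\qquad\sum_{i=0}^J\|F_i(S)\|\le2^n+2^{n+1}\sum_{i=1}^J\rho^{2^{i-1}}\le2\kappa.\tag{10}$$

Fix $i$ and write $F_i(t)\sum_lt^lA_*^l=\sum_lt^lC_l$. By (3),

$$F_i(S)Z=\sum_lS^{l+1}E\,C_l^\top.$$

Property (iii) gives $C_l=0$ for $l\ge nN$. When $i\ge1$, property (i) also gives $C_l=0$ for $l<N/2$. Since $M$ is deterministic, the matrix $\Psi^{(i)}=F_i(S)\Phi$ has lag window $[b,2nb]$ with $b=\lceil N/2\rceil$. Lemma 2 yields

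$$|P_{\Psi^{(i)}}E|_q\le\sigma\sqrt{(2n+1)ndq}\le2n\sigma\sqrt{dq}.\tag{11}$$

Finally, let $Y=P_\Phi E$. Then $Y=\Phi D$ for some matrix $D$, so the columns of $F_i(S)Y=\Psi^{(i)}D$ lie in the column space of $\Psi^{(i)}$. On every sample path,

$$\|Y\|_F^2=\langle Y,E\rangle=\sum_{i=0}^J\big\langle F_i(S)Y,\;P_{\Psi^{(i)}}E\big\rangle\le\|Y\|_F\sum_{i=0}^J\|F_i(S)\|\,\|P_{\Psi^{(i)}}E\|_F.$$

Cancel $\|Y\|_F$, take $L^q$ norms, and apply (10) and (11). ∎

## D. Proof of Theorem 1

Let $U$ be the $d\times T$ matrix with entries $T^{-1}e^{-j2\pi\omega_ik}$. Then $\|U\|\le\|U\|_F=\sqrt{d/T}$. By Definition 1, $U\Phi=\bar\Phi^\top+\Xi$, where the $2d^2$ real and imaginary parts of the entries of $\Xi$ are $\mathsf{subG}(R^2/T)$. Lemma 1(a), (4) and (7) give

$$|\Xi|_q^2\le2d^2R^2q/T\le s^2/30.$$

Next, (3) and Lemma 1(b) with $G=W^\top S^{l+1}$ give

$$|W^\top Z|_q\le\sum_{l<T}\|A_*^l\|\,|W^\top S^{l+1}E|_q\le\sigma g\sqrt{nq}\,\|W\|_F.$$

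Apply (5) to these two bounds and to Proposition 1, noting that $e/\sqrt{30}<1/2$. With probability at least $1-3e^{-q}\ge1-\delta$,

$$\|\Xi\|_F\le\frac s2,\qquad\|Z^\top W\|_F\le3\sigma g\sqrt{nq}\,\|W\|_F,\qquad\|P_\Phi E\|_F\le4e\kappa n\sigma\sqrt{dq}.\tag{12}$$

The rest of the proof is deterministic. For every $v\in\mathbb R^d$,

$$\sqrt{d/T}\,\|\Phi v\|\ge\|(\bar\Phi^\top+\Xi)v\|\ge\frac s2\|v\|.$$

Thus the least singular value of $\Phi$ is at least $\mu=\frac s2\sqrt{T/d}$, and (2) has a unique solution. Its error $\Delta=[\hat A-A_*\ \ \hat B-B_*]^\top$ equals $(\Phi^\top\Phi)^{-1}\Phi^\top(E+W)$. Since $\Phi^\top E=\Phi^\top P_\Phi E$,

$$\|\Delta\|_F\le\frac{\|P_\Phi E\|_F}{\mu}+\frac{\|M^\top W\|_F+\|Z^\top W\|_F}{\mu^2}.\tag{13}$$

By (6) and Parseval's identity, with $*$ denoting the conjugate transpose,

$$M^\top W=\sum_{\omega\in\Omega_T}\bar\phi(\omega)\mathbf w(\omega)^*,\qquad\|W\|_F=\Big(\frac1T\sum_{\omega\in\Omega_T}\|\mathbf w(\omega)\|^2\Big)^{1/2}\le\frac1{\sqrt T}\sum_{\omega\in\Omega_T}\|\mathbf w(\omega)\|.$$

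Each term of the first sum has Frobenius norm $\|\bar\phi(\omega)\|\|\mathbf w(\omega)\|=\|\bar\phi(\omega)\mathbf w(\omega)^\top\|$. Substituting these bounds and (12) into (13), and using $8e<22$, gives (8). ∎

## E. Proof of Remark 1

Let $r=e^{-1/n}$ and $L=\lceil n\log(2n)\rceil$, and define

$$h(z)=(1-z)\sum_{l<L}(rz)^l=\frac{1-z}{1-rz}\,(1-r^Lz^L).$$

For a complex matrix $X$ with $\|X\|\le1$ and any vector $y$,

$$\|y-rXy\|^2-r\|y-Xy\|^2=(1-r)\big(\|y\|^2-r\|Xy\|^2\big)\ge0.$$

Hence $\|(I-X)(I-rX)^{-1}\|\le r^{-1/2}$, and $\|h(X)\|\le r^{-1/2}(1+r^L)\le e^{1/n}$.

Repeat Appendix C with $p_i(t)=\det h(t^NA_*^N)=\prod_ah(\lambda_a^Nt^N)$. Property (i) holds because $h(0)=1$. Property (ii) is replaced by $\|p_i(S)\|\le e$. Since $I-tA_*$ divides $h(t^NA_*^N)$, the adjugate formula shows that the series in (iii) is a polynomial of degree less than $nLN$. The windows become $[b,2nLb]$, and the sum of norms in (10) is at most $2e(J+1)$. Therefore

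$$|P_\Phi E|_q\le2e(J+1)\,\sigma\sqrt{(2nL+1)ndq}\le4e\sqrt L\,(2+\log_2T)\,n\sigma\sqrt{dq}.\qquad∎$$

## F. Details of the Examples

**Example 2.** We use the Kearns–Saul inequality [15, 16]. It states that if $\beta$ is Bernoulli($p$) with $0<p<1/2$, then $\beta-p$ is sub-Gaussian with variance proxy $(1-2p)/(2\log\frac{1-p}p)$.

Let $\epsilon=\sqrt{2\log(T-1)}/T$ and $\eta_k=\epsilon(T\beta_k-1)$, where the $\beta_k$ are independent Bernoulli($1/T$) variables. Then $\eta_k\sim\mathsf{subG}(1)$. Take $x_0=-\epsilon$. Let $u_k=\epsilon$ for even $k$ and $u_k=0$ for odd $k$, except that $u_{T-1}=\tau\in(0,\epsilon]$. The lines at frequencies $0$ and $1/2$ have radius $1$, and

$$\bar\Phi=\frac\epsilon2\begin{bmatrix}1&-1\\1&1\end{bmatrix}+\frac1T\begin{bmatrix}-\epsilon&-\epsilon\\\tau&-\tau\end{bmatrix}.$$

Thus $s\ge\epsilon/\sqrt2-\sqrt2\,\epsilon/T\ge\epsilon/2$ for every such $\tau$.

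With probability $(1-1/T)^T\ge1/4$, all the $\eta_k$ equal $-\epsilon$. On this event, $\phi_k=(-\epsilon,\epsilon)^\top$ for even $k$, $\phi_k=0$ for odd $k<T-1$, and $\phi_{T-1}=(0,\tau)^\top$. The unique minimizer fits the last observation exactly, so $|\hat B-B_*|=\epsilon/\tau$. This is unbounded as $\tau\to0$, while (9) stays bounded.

**Example 3.** Put $a=1-1/T$ and $c_k=\sqrt T\cos(\pi k/2)$. Take $x_0=c_0$ and $u_k=c_{k+1}-ac_k-1$. Then $x_k=c_k+z_k$, where $z_k=\sum_{i<k}a^{k-1-i}\eta_i$. At frequencies $1/4$ and $3/4$,

$$\bar\Phi=\frac{\sqrt T}2\begin{bmatrix}1&1\\j-a&-j-a\end{bmatrix},\qquad s\ge\frac{|\det\bar\Phi|}{\|\bar\Phi\|_F}\ge\sqrt{T/6}.$$

Both lines have radius at most $2$, since the partial sums of $\sum_l(\pm ja)^l$ have modulus at most $2$. Hence (7) holds for fixed $\delta$ and large $T$. The only nonzero Fourier coefficient of $w$ is $\mathbf w(0)=T$, and $\bar\phi(0)=(0,-1)^\top$. The expression inside $\tilde O$ in (9) is therefore $O(1/T)$.

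Since $\sum_kc_k=0$, the first normal equation gives

$$\|\Phi\|_F^2\,\|\Delta\|\ge\Big|\sum_kz_k+\sum_kx_k\eta_k\Big|.$$

We have $a^l\ge1/4$ for $l\le T$, so the centered Gaussian variable $\sum_kz_k$ has variance of order $T^3$. On the other hand,

$$\mathbb E\Big(\sum_kx_k\eta_k\Big)^2=\sum_k\mathbb Ex_k^2\le\mathbb E\|\Phi\|_F^2=O(T^2).$$

By Markov's inequality, there are absolute constants $c',C>0$ such that, with probability at least $1/2$,

$$\Big|\sum_kz_k\Big|\ge c'T^{3/2},\qquad\Big|\sum_kx_k\eta_k\Big|\le CT,\qquad\|\Phi\|_F^2\le CT^2.$$

For large $T$, these inequalities give $\|\Delta\|\ge c/\sqrt T$. ∎
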